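\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{\bf Order statistics of a regenerative process:\\ a short proof by rounding waiting times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_n^{(q)}$ be the $q$-th largest of the terms $X_1,\ldots,X_n$ of a regenerative process whose cycles have finite mean length and whose initial cycle is negligible for maxima. We give a short proof of Soja-Kukie\l a's theorem that, for fixed $q$,
\[
\sup_{x\in\mathbb{R}} \left|\P\left(M^{(q)}_n\leqslant x\right) - G(x)^n \sum_{k=0}^{q-1}\frac{\left(-\log G(x)^n\right)^k}{k!}\gamma_{q,k}(x)\right| \to 0 \quad \text{as}\quad n\to\infty,
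\]
where $G$ and $\gamma_{q,k}$ are determined by the law of one cycle. The approximating expression is exactly a tail probability of a sum of at most $q$ exponential variables. Rounding the summands up gives the number of cycles needed to exceed $x$ a total of $q$ times. The argument covers all $q\geqslant 1$ at once and yields an explicit error bound.
\end{abstract}

\section{Introduction}

Given real random variables $X_0,X_1,\ldots$, write $M_n^{(q)}$ for the $q$-th largest among $X_1,\ldots,X_n$. Ties are counted with multiplicity, and the $q$-th largest of fewer than $q$ numbers is $-\infty$. Thus $M_n^{(q)}\leqslant x$ means that fewer than $q$ of $X_1,\ldots,X_n$ exceed $x$.

We study $M_n^{(q)}$ in the regenerative setting of Soja-Kukie\l a \cite{SK}. Random integers $0=S_{-1}<S_0<S_1<\ldots$ cut the process into cycles $C_j:=(X_k: S_{j-1}\leqslant k<S_j)$, $j\geqslant 0$. Let $Y_j:=S_j-S_{j-1}$ be the length of $C_j$, let $\zeta_j^{(i)}$ be its $i$-th largest term, and abbreviate $\zeta_j:=\zeta_j^{(1)}$. The times $S_j$ give $\{X_n\}$ an \emph{$r$-max-regenerative structure} when
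\begin{enumerate}
\item[(i)] the lengths $Y_j$, $j\geqslant 0$, are independent, with a common law for $j\geqslant 1$;
\item[(ii)] the vectors $(\zeta_j^{(1)},\ldots,\zeta_j^{(r)})$, $j\geqslant 0$, are independent, with a common law for $j\geqslant 1$.
\end{enumerate}
Nothing is assumed about the dependence between these two sequences. We put $\mu:=\E Y_1$, and we call the initial cycle \emph{negligible} if
\begin{equation}\label{DELAY}
\varepsilon(m):=\P\Big(\zeta_0>\max_{1\leqslant j\leqslant m}\zeta_j\Big)\to 0\quad\text{as}\quad m\to\infty.
\end{equation}

For $\mu<\infty$ and $1\leqslant i<r$, let
\[
G(x):=\P(\zeta_1\leqslant x)^{1/\mu},\qquad
\beta_i(x):=\P\left(\zeta_1^{(i+1)}\leqslant x<\zeta_1^{(i)}\,\Big|\,\zeta_1>x\right).
\]
For $0\leqslant k<q\leqslant r$, let
\[
\gamma_{q,k}(x):=\sum\frac{k!}{j_1!\cdots j_{q-1}!}\,\beta_1(x)^{j_1}\cdots\beta_{q-1}(x)^{j_{q-1}},
\]
where the sum runs over integers $j_1,\ldots,j_{q-1}\geqslant 0$ with $\sum_i j_i=k$ and $\sum_i ij_i\leqslant q-1$. In particular $\gamma_{q,0}=1$. Finally, set
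\[
\Phi_n^{(q)}(x):=G(x)^n\sum_{k=0}^{q-1}\frac{\left(-\log G(x)^n\right)^k}{k!}\gamma_{q,k}(x),
\qquad
\Delta_n^{(q)}:=\sup_{x\in\mathbb{R}}\left|\P\left(M_n^{(q)}\leqslant x\right)-\Phi_n^{(q)}(x)\right|.
\]
As usual, $\Phi_n^{(q)}(x)$ is read as $0$ when $G(x)=0$ and as $1$ when $G(x)=1$.

The following theorem is due to Rootz\'en \cite[Theorem 3.1]{RO} for $q=1$ and to Soja-Kukie\l a \cite[Theorem 2]{SK} for $q\geqslant 2$.

\begin{thm}\label{KNOWN}
If $\{X_n\}$ has an $r$-max-regenerative structure, $\mu<\infty$ and (\ref{DELAY}) holds, then $\Delta_n^{(q)}\to 0$ as $n\to\infty$, for each $q\in\{1,\ldots,r\}$.
\end{thm}

The proof in \cite{SK} works along sequences of levels with $G(x_n)^n\to\alpha$ and has separate arguments for $\alpha>0$ and $\alpha=0$. For $\alpha>0$ it replaces the sample, in several steps, by $\lfloor n/\mu\rfloor$ complete cycles. It then enumerates the ways in which exceedances can be spread over these cycles, following Hsing \cite{HSI}, and takes a Poisson limit in each term. We know of no other proof for $q\geqslant 2$ in this generality. The point process limit in \cite[Theorem 3.3]{RO} needs a limiting cluster size distribution, and the compound Poisson bounds of Erhardsson \cite{ER1,ER2} concern stationary processes.

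Our aim is to prove Theorem \ref{KNOWN} without a Poisson limit. At each fixed level $x$ with $0<G(x)<1$, the number $\Phi_n^{(q)}(x)$ is exactly the probability that a certain sum of at most $q$ exponential variables exceeds $n/\mu$. Rounding every summand up turns this sum into the number of cycles needed to collect $q$ exceedances of $x$. The rounding adds at most $q$ cycles, whatever the level. Hence sequences of levels, the two regimes for $\alpha$ and the termwise asymptotics are not needed.

The ingredients are known. Bracketing the sample between two deterministic numbers of cycles is Rootz\'en's device \cite{RO}, also used in \cite{SK}. Our union bound for the initial cycle is a variant of the splitting into odd and even cycles in \cite{SK}. The waiting-time view of rare events in regenerative processes is classical; see Keilson \cite{KEI} and Glasserman and Kou \cite{GK}. Writing a geometric variable as a rounded exponential one is standard in simulation \cite[Chapter X]{DEV}. It corresponds to matching a Bernoulli variable of mean $p$ with a Poisson variable of mean $-\log(1-p)$, as in Serfling \cite{SER}. What we add is the observation that this rounding produces $\Phi_n^{(q)}$ exactly, and with it the uniformity in $x$.

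Section \ref{RESULTS} contains the proof, in which the only limit theorem is the law of large numbers. Two examples follow in Section \ref{EXAMPLES}.

\section{Results}\label{RESULTS}

We prove Theorem \ref{KNOWN} in the following quantitative form.

\begin{thm}\label{MAIN}
Let $\{X_n\}$ have an $r$-max-regenerative structure with $\mu<\infty$, and let $1\leqslant q\leqslant r$. For all integers $n,a,b$ with $q<a\leqslant n/\mu\leqslant b$,
\begin{equation}\label{BOUND}
\Delta_n^{(q)}\leqslant q\log\frac{b}{a-q}+\P(S_a>n)+\P(S_b\leqslant n)+q\,\varepsilon(\lfloor b/q\rfloor).
\end{equation}
If in addition (\ref{DELAY}) holds, then $\Delta_n^{(q)}\to 0$ as $n\to\infty$.
\end{thm}

\begin{proof}
Fix $x$. Let $K_j:=\#\{i\leqslant q:\zeta_j^{(i)}>x\}$ be the number of exceedances of $x$ in $C_j$, truncated at $q$, and let
\[
T:=\inf\{m\geqslant 1:K_1+\cdots+K_m\geqslant q\}.
\]
Then $T>m$ means that $C_1,\ldots,C_m$ together contain fewer than $q$ exceedances. By (ii), the variables $K_1,K_2,\ldots$ are i.i.d., and $T$ is independent of $\zeta_0$. Put $\theta:=-\log\P(\zeta_1\leqslant x)$ and
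\[
H(t):=\sum_{k=0}^{q-1}e^{-\theta t}\frac{(\theta t)^k}{k!}\gamma_{q,k}(x),\quad t>0,
\qquad\text{so that}\qquad \Phi_n^{(q)}(x)=H(n/\mu).
\]

\emph{Step 1: the law of $T$.} We claim that, for integers $m>q$ and reals $0<s\leqslant t$,
\begin{gather}
\P(T>m)\leqslant q\P\Big(\max_{1\leqslant j\leqslant m/q}\zeta_j\leqslant x\Big),\label{GAP}\\
H(m)\leqslant\P(T>m)\leqslant H(m-q),\label{ROUND}\\
0\leqslant H(s)-H(t)\leqslant q\log(t/s).\label{FLAT}
\end{gather}
These are trivial if $\theta=0$ (then $T=\infty$ a.s.\ and $H\equiv 1$) or $\theta=\infty$ (then $T\leqslant q$ a.s.\ and $H\equiv 0$). So let $0<\theta<\infty$.

Denote the successive nonzero terms of $K_1,K_2,\ldots$ by $B_1,B_2,\ldots$, and their positions by $D_1,D_1+D_2,\ldots$. Since the $K_j$ are i.i.d., all the $B_l$ and $D_l$ are independent, with $\P(B_l=i)=\beta_i(x)$ for $1\leqslant i<q$ and $\P(D_l>d)=e^{-\theta d}$ for $d=0,1,\ldots$. Moreover,
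\[
T=D_1+\cdots+D_L,\qquad\text{where}\qquad L:=\min\{l:B_1+\cdots+B_l\geqslant q\}\leqslant q.
\]
If $T>m$, then one of $D_1,\ldots,D_q$ exceeds $m/q$. Hence $\P(T>m)\leqslant q\P(D_1>m/q)$, which is (\ref{GAP}).

As only the law of $T$ matters in (\ref{ROUND}), we may take $D_l=\lceil E_l\rceil$, where $E_1,E_2,\ldots$ are the interarrival times of a Poisson process $N$ of rate $\theta$, independent of $\{B_l\}$. Then
\[
V\leqslant T\leqslant V+q\qquad\text{for}\qquad V:=E_1+\cdots+E_L.
\]
The multinomial formula gives $\gamma_{q,k}(x)=\P(B_1+\cdots+B_k<q)=\P(L>k)$, and therefore
\[
\P(V>t)=\P(N(t)<L)=\sum_{k=0}^{q-1}\P(N(t)=k)\P(L>k)=H(t).
\]
This proves (\ref{ROUND}). Given $L=l$, the density of $V$ at $u>0$ is
\[
\frac{\theta^lu^{l-1}e^{-\theta u}}{(l-1)!}=\frac{l}{u}\,\P(N(u)=l)\leqslant\frac{q}{u},
\]
and integration over $[s,t]$ proves (\ref{FLAT}).

\emph{Step 2: from cycles to time.} If $S_a\leqslant n$, the sample $X_1,\ldots,X_n$ contains the cycles $C_1,\ldots,C_a$. If $S_b>n$, it is covered by $C_0,\ldots,C_b$. Consequently,
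\[
\P(T>b)-\P(T>b,\,\zeta_0>x)-\P(S_b\leqslant n)\leqslant\P\left(M_n^{(q)}\leqslant x\right)\leqslant\P(T>a)+\P(S_a>n).
\]
By (\ref{GAP}) and the independence of $\zeta_0$ from $K_1,K_2,\ldots$,
\[
\P(T>b,\,\zeta_0>x)\leqslant q\P\Big(\max_{1\leqslant j\leqslant b/q}\zeta_j\leqslant x<\zeta_0\Big)\leqslant q\,\varepsilon(\lfloor b/q\rfloor).
\]
By (\ref{ROUND}) and (\ref{FLAT}), the numbers $\P(T>a)$, $\P(T>b)$ and $H(n/\mu)$ all lie in the interval $[H(b),H(a-q)]$, whose length is at most $q\log(b/(a-q))$. Since $x$ was arbitrary, (\ref{BOUND}) follows.

Finally, assume (\ref{DELAY}). For $\delta\in(0,1)$ and large $n$, take
\begin{equation}\label{AB}
a=\lfloor(1-\delta)n/\mu\rfloor,\qquad b=\lceil(1+\delta)n/\mu\rceil.
\end{equation}
By the law of large numbers, $S_a/n\to 1-\delta$ and $S_b/n\to 1+\delta$ in probability. Thus the last three terms in (\ref{BOUND}) tend to zero, and $\limsup_n\Delta_n^{(q)}\leqslant q\log\frac{1+\delta}{1-\delta}$. Let $\delta\to 0$.
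\end{proof}

Inequality (\ref{BOUND}) converts deviation bounds for $S_m$ into rates of convergence. Call the process \emph{nondelayed} if the common laws in (i) and (ii) also hold for $j=0$.

\begin{cor}\label{RATE}
If $\{X_n\}$ has a nondelayed $r$-max-regenerative structure and $\E Y_1^2<\infty$, then $\Delta_n^{(q)}=O(n^{-1/3})$ for each fixed $q\leqslant r$.
\end{cor}

\begin{proof}
Use (\ref{AB}) with $\delta=n^{-1/3}$. The first term in (\ref{BOUND}) is $O(\delta)$. By Chebyshev's inequality, the next two are $O(1/(n\delta^2))$. By symmetry $\varepsilon(m)\leqslant 1/(m+1)$, so the last term is at most $q^2/b$.
\end{proof}

\begin{rmk}
Condition (i) enters the proof of Theorem \ref{MAIN} only through the law of large numbers. The theorem therefore remains true if (i) is dropped and $\mu$ is a finite constant such that $S_m/m\to\mu$ in probability.
\end{rmk}

\section{Examples}\label{EXAMPLES}

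The first example tests the accuracy of (\ref{BOUND}). The second uses the identity $\gamma_{q,k}(x)=\P(L>k)$ to find $\Phi_n^{(q)}$ without evaluating a multinomial sum.

\subsection{Independent observations}

Let the $X_n$ be i.i.d.\ with distribution function $F$, and take $S_j=j+1$. Then $\mu=1$, $G=F$ and $L=q$, so $\gamma_{q,k}=1$ for $k<q$. For $n\geqslant q+2$, the choice $a=n-1$, $b=n$ gives
\[
\Delta_n^{(q)}\leqslant q\log\frac{n}{n-q-1}+\frac{q^2}{n}.
\]
For fixed $q$ this is $O(1/n)$. The order cannot be improved in general: if $q=2$ and $F(x)=e^{-1/n}$, then
\[
\P\left(M_n^{(2)}\leqslant x\right)-\Phi_n^{(2)}(x)=e^{-1}\left(n(e^{1/n}-1)-1\right)\geqslant\frac{1}{2en}.
\]

\subsection{Geometric cluster sizes}

Fix $p\in(0,1)$ and consider the Markov chain of \cite[Section 3.1]{SK}. It starts at $0$, jumps from $0$ to $k\geqslant 0$ with probability $p(1-p)^k$, and descends back to $0$ in unit steps. The returns to $0$ form a nondelayed regenerative structure with geometric cycle lengths of mean $1/p$. For $x\geqslant 0$ we have $G(x)=(1-(1-p)^{\lfloor x\rfloor+1})^p$ and $\beta_i(x)=p(1-p)^{i-1}$.

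The untruncated cluster sizes are thus distributed as the gaps between successes in Bernoulli trials. Hence $\gamma_{q,k}(x)=\P(W\geqslant k)$, where $W$ is binomial with parameters $q-1$ and $p$. Let $Z_{n,x}$ be a Poisson variable of mean $-n\log G(x)$, independent of $W$. For fixed $q$, Corollary \ref{RATE} gives
\[
\sup_{x\geqslant 0}\left|\P\left(M_n^{(q)}\leqslant x\right)-\P(Z_{n,x}\leqslant W)\right|=O(n^{-1/3}).
\]

\begin{thebibliography}{9}

\bibitem{DEV} \textsc{Devroye, L.}, \textit{Non-Uniform Random Variate Generation}, Springer, New York, 1986.

\bibitem{ER1} \textsc{Erhardsson, T.}, Compound Poisson approximation for Markov chains using Stein's method, \textit{Ann. Probab. 27} (1999), 565--596.

\bibitem{ER2} \textsc{Erhardsson, T.}, On stationary renewal reward processes where most rewards are zero, \textit{Probab. Theory Related Fields 117} (2000), 145--161.

\bibitem{GK} \textsc{Glasserman, P., Kou, S.-G.}, Limits of first passage times to rare sets in regenerative processes, \textit{Ann. Appl. Probab. 5} (1995), 424--445.

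\bibitem{HSI} \textsc{Hsing, T.}, On the extreme order statistics for a stationary sequence, \textit{Stochastic Process. Appl. 29} (1988), 155--169.

\bibitem{KEI} \textsc{Keilson, J.}, A limit theorem for passage times in ergodic regenerative processes, \textit{Ann. Math. Statist. 37} (1966), 866--870.

\bibitem{RO} \textsc{Rootz\'en, H.}, Maxima and exceedances of stationary Markov chains, \textit{Adv. in Appl. Probab. 20} (1988), 371--390.

\bibitem{SER} \textsc{Serfling, R.J.}, Some elementary results on Poisson approximation in a sequence of Bernoulli trials, \textit{SIAM Rev. 20} (1978), 567--579.

\bibitem{SK} \textsc{Soja-Kukie\l a, N.}, Asymptotics of the order statistics for a process with a regenerative structure, arXiv:1707.01331 (2017).

\end{thebibliography}
\end{document}
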